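\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\per}{\operatorname{per}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Proof}{\noindent{\sc Proof}\ }

\title{Guessing and Coin Tossing\\ with a Stationary Binary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster who must guess every bit of an arbitrary sequence needs to toss coins. We show that for a stationary time series, about which nothing else is known, the observations can replace the coins. Any Borel goal that a randomized sequential scheme reaches almost surely against all adaptive opponents is reached almost surely by a deterministic scheme for all stationary binary time series. A failure probability below $\delta$ becomes at most $30/\log_2(1/\delta)$, and this order is best possible. We also give a computable procedure that turns every stationary and ergodic binary series of entropy $H>0$ into bits whose joint law is absolutely continuous with respect to fair coin tossing. The bits appear at stopping times, at the rate $(1-\epsilon)H$ for any prescribed $\epsilon>0$. No procedure attains the rate $H$ for all such series.
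\end{abstract}

\section{Introduction}

Two problems of T. Cover concern a forecaster who watches a binary sequence $X_0,X_1,\dots$ without knowing how it is produced.

In \cite{Cover75} the sequence is stationary and ergodic, and $P(X_{n+1}=1|X_0,\dots,X_n)$ is to be estimated with an error that tends to zero almost surely. Bailey \cite{Bailey} and Ryabko \cite{Ryabko} proved that this cannot be done at all times. Morvai \cite{Morvai} found stopping times along which it can, and deduced that at those times a deterministic guess of the next bit does as well as the Bayes rule. When the entropy is positive his stopping times grow like a tower of exponentials. (See also Morvai and Weiss \cite{MW}.)

In \cite{Cover65} the sequence is arbitrary, and the bits are to be guessed nearly as well as by the best of some given rules. This is possible at all times and with explicit bounds (see also Hannan \cite{Hannan}). But it takes coins, since each deterministic guesser is always wrong on some sequence. Randomization plays the same part in approachability \cite{Blackwell} and calibration \cite{FV}. Gy\"orfi, Lugosi and Morvai \cite{GLM} brought randomized guessing, with its finite sample bounds, to stationary series. Deterministic guessers that are optimal in the long run average were already known \cite{Algoet}, but their analysis rests on ergodic theorems and gives no such bounds. This suggests our first question.

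\bigskip\noindent
{\bf Question 1} {\it Suppose that a randomized sequential scheme reaches some goal almost surely, however an opponent chooses the bits. Is there a deterministic scheme that reaches the same goal almost surely for all stationary binary time series?}

\bigskip\noindent
We show that there is one for every Borel goal, and that finite sample guarantees carry over as well, uniformly over all stationary series (Theorems~\ref{T1} and~\ref{T2}). No ergodicity, mixing or positive entropy is needed. In terms of the weather forecaster of \cite{Morvai}, a method that calls for a coin toss each morning can use instead a fixed book, which lists a number for every possible weather record since the forecaster took office. The climate may be designed by someone who has read the book. It only must not depend on the day on which he took office.

The nearest result known to us with this order of quantifiers is Bourgain's return times theorem \cite{Bourgain}, in which one typical sequence of weights serves the ergodic averages of all stationary series. We shall see that for Question 1 no fixed sequence of coins will do.

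The second question is whether the observations can supply coins that are also good against someone who knows the distribution of the series and sees the earlier coins. It is von Neumann's problem \cite{vN}, posed for stationary sources.

\bigskip\noindent
{\bf Question 2} {\it Are there linearly growing stopping times $\lambda_k$ and bits $Z_k$, determined by $X_0,\dots,X_{\lambda_k}$, such that
\begin{equation}\label{half}
\lim_{k\to\infty}P(Z_{k+1}=1|Z_1,\dots,Z_k)=\frac12
\end{equation}
almost surely for all stationary and ergodic binary time series with positive entropy?}

\bigskip\noindent
Exactly fair bits can be produced from independent observations and from Markov chains of known order \cite{vN,Elias,Blum,Peres,ZB}. Seroussi and Weinberger \cite{SW} obtain nearly fair bits when the order is unknown, and Vembu and Verd\'u \cite{VV} treat general sources with known distribution. For an unknown stationary source, the results we know of that use no random seed say that $k$ output bits have entropy $k-o(k)$; see Visweswariah, Kulkarni and Verd\'u \cite{VKV} and, most recently, Garivier \cite{Garivier}. This leaves room for infinitely many completely predictable bits. Without stationarity, not even one nearly fair bit can be produced from all mildly unpredictable sources (Santha and Vazirani \cite{SV}).

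We answer Question 2 affirmatively and prove more. The law of the whole sequence $\{Z_k\}$ can be made absolutely continuous with respect to fair coin tossing, so that the sequence has every almost sure property of a fair coin. Moreover $k/\lambda_k\to(1-\epsilon)H$, where $H$ is the unknown entropy (Theorem~\ref{T4} and Corollary~\ref{C1}).

\bigskip\noindent
{\bf Question 3} {\it Can (\ref{half}) be achieved with $k/\lambda_k\to H$ almost surely for all stationary and ergodic binary time series with entropy $H>0$?}

\bigskip\noindent
Here the answer is negative (Theorem~\ref{T5}). An obstruction like Bailey's appears exactly at the entropy rate.

We take two tools from \cite{Morvai}: the use of stationarity to turn growing initial segments into growing pasts, and the control of recurrence times by the theorem of Ornstein and Weiss \cite{OW}. Our schemes read their coins from a table indexed by the observed word. Choosing a function at random is a standard way to handle a small class of sources (cf.\ \cite{KRVZ}), but the stationary series are too many for a union bound. We use instead that a stationary series faces all shifted copies of a scheme at once. Until a word recurs, these copies read different entries of the table. To bias them the series must give up entropy, and it has only one bit per symbol to give up, for all time scales together.

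\section{Replacing the Coins by the Observations}

We take all stationary series to be two-sided, and write $X_m^n=(X_m,\dots,X_n)$. The symbol $\log$ means the logarithm to base 2. A {\it word} is a nonempty finite binary string.

A randomized sequential scheme acts at time $n$ according to a Borel function of $X_0^n$ and of the {\it coins} $U_0^n$, which are independent and uniform on $[0,1]$. A {\it table} is a function $F$ from words to $[0,1]$. The scheme becomes deterministic if it is run with
\begin{equation}\label{coins}
U_n=F(X_0^n),\qquad n\ge0 .
\end{equation}
A {\it random table} has independent uniform entries, and $\EE$ denotes expectation over it. The symbols $P$ and $E$ refer to the time series, with the table held fixed.

The first lemma is the accounting of entropy on which both of our constructions rest. Let $N_1,\dots,N_J$ be positive integers, each dividing the next, and let $L_j:\{0,1\}^{N_j}\to[1,\infty)$. Put $N_0=1$ and $Q_0(0)=Q_0(1)=1/2$. Recursively, let $Q_j'$ be the law of the concatenation of $N_j/N_{j-1}$ independent blocks with law $Q_{j-1}$, and set
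\begin{equation}\label{tilt}
S_j=\sum_{b}Q_j'(b)L_j(b),\qquad Q_j(b)=\frac{Q_j'(b)L_j(b)}{S_j}.
\end{equation}
The normalizers $S_j\ge 1$ do not involve any time series.

\begin{lemma}\label{L1}
For every stationary binary time series,
$$
\sum_{j=1}^J\frac{E\log L_j(X_1^{N_j})}{N_j}\le 1+\sum_{j=1}^J\frac{\log S_j}{N_j}.
$$
\end{lemma}
\Proof Put $a_j=-N_j^{-1}E\log Q_j(X_1^{N_j})$. By stationarity, $-N_j^{-1}E\log Q_j'(X_1^{N_j})=a_{j-1}$. Hence
$$
a_{j-1}-a_j=\frac{E\log L_j(X_1^{N_j})-\log S_j}{N_j}.
$$
Sum over $j$ and use $a_0=1$ and $a_J\ge0$. \hfill$\Box$

\bigskip
For a word $w$, let $\per(w)$ be the least $p\ge1$ such that $w_i=w_{i+p}$ whenever both sides are defined. The {\it level} of $w$ is the integer $j\ge0$ with $2^j\le\per(w)<2^{j+1}$. A subword of $w$ has level at most that of $w$. If $w$ occurs in some sequence at two positions at distance $t>0$, then $\per(w)\le t$. We also need an easy case of the theorem of Fine and Wilf \cite{FW}.

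\begin{lemma}\label{L2}
If the word $v$ has length at least $4\cdot2^j$, then at most one of $0v$ and $1v$ has level at most $j$.
\end{lemma}
\Proof Suppose that $p=\per(0v)$ and $p'=\per(1v)$ are both less than $2^{j+1}$. Write $v=v_1v_2\cdots$. Then $0=v_p=v_{p+p'}=v_{p'}=1$, which is absurd. \hfill$\Box$

\bigskip
A {\it test} is a sequence of Borel functions $M_n(x_0^n,u_0^{n-1})$ with values in $[0,\infty)$ such that $M_0=1$ and, for all values of the arguments,
\begin{equation}\label{test}
\int_0^1M_{n+1}(x_0^{n+1},u_0^{n})\,du_n\le M_n(x_0^n,u_0^{n-1}).
\end{equation}
It is the capital of a gambler who bets on the coin $u_n$ knowing the earlier coins and the bits up to and including $x_{n+1}$. Given a test and a table, put
$$
\Psi(F)=\sup E\log\Big(\sup_{n\ge0}M_n(X_0^n,U_0^{n-1})\Big),
$$
where the coins are given by (\ref{coins}) and the outer supremum is over all stationary binary time series. Thus the series is chosen after the table.

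\begin{theorem}\label{T1}
For every test, $\EE\Psi(F)\le30$. In particular, there is a table for which $E\log\sup_nM_n\le30$ for all stationary binary time series.
\end{theorem}
\Proof Let $M_n^*=\max_{m\le n}M_m\ge1$, and let $\Psi_n(F)$ be the supremum of $E\log M_n^*$ over all stationary series. This is a supremum of linear functions of the law of $X_0^n$. It may be taken over a countable dense set of such laws, so $\Psi_n$ is measurable. Since $\Psi_n$ increases to $\Psi$, it suffices to prove $\EE\Psi_n\le30$ for a fixed $n\ge1$.

\medskip\noindent
{\it Step 1: the running maximum.} Following \cite{Dawid}, put
$$
\varphi(a,c)=\frac12\Big(\sqrt c+\frac a{\sqrt c}\Big),\qquad K_m=\varphi(M_m,M_m^*).
$$
We have $K_{m+1}\le\varphi(M_{m+1},M_m^*)$. This is an equality if $M_{m+1}\le M_m^*$, and otherwise it is the inequality between the geometric and arithmetic means. As $\varphi$ is affine and increasing in $a$, the sequence $K_m$ is a test. It is strictly positive, and
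\begin{equation}\label{MK}
\log M_n^*\le2\log K_n+2 .
\end{equation}
For a word $w=x_0^m$ of length at most $n$ and a bit $a$, let $e(w,a)$ be the ratio $K_{m+1}/K_m$ evaluated at $x_0^m$, $x_{m+1}=a$ and $u_i=F(x_0^i)$. It depends only on the entries of the table at the prefixes of $w$, including $w$ itself. Its integral over the entry $F(w)$ is at most 1. Put $e_j(w,a)=e(w,a)$ if $w$ has level $j$ and length at most $n$, and $e_j(w,a)=1$ otherwise. With $J=\lfloor\log n\rfloor$,
$$
E\log K_n=\sum_{j=0}^J\xi_j,\qquad\text{where}\quad \xi_j=\sum_{m\ge0}E\log e_j(X_0^m,X_{m+1}).
$$

\medskip\noindent
{\it Step 2: turning to the past.} Put $N_j=5\cdot2^j$ and $T_j=\{4\cdot2^j,\dots,5\cdot2^j-1\}$. For a sequence $y=(y_i)_{i\le N_j}$ define
$$
\Pi_j(y)=\prod_{t\in T_j}\ \prod_{s\le t}e_j(y_s^t,y_{t+1}).
$$
Only finitely many factors differ from 1. By stationarity, $\xi_j=E\sum_{s\le t}\log e_j(X_s^t,X_{t+1})$ for each $t$. Hence $2^j\xi_j=E\log\Pi_j(X_{-\infty}^{N_j})$.

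For $b\in\{0,1\}^{N_j}$, let $L_j(b)$ be the largest of 1 and the finitely many numbers $\sqrt{\Pi_j(y)}$ with $y_1^{N_j}=b$. It depends only on the entries at words of level at most $j$, and
\begin{equation}\label{xi}
\xi_j\le\frac{10}{N_j}E\log L_j(X_1^{N_j}).
\end{equation}

\medskip\noindent
{\it Step 3: one block.} We claim that for every $b$,
\begin{equation}\label{two}
\EE\big(L_j(b)\,\big|\,\text{the entries at words of level less than }j\big)\le2 .
\end{equation}
Put $q=4\cdot2^j$. Extend $b=\bar y_1^{N_j}$ to the left as follows. For $s=0,-1,\dots$, let $\bar y_s$ be the bit for which $\bar y_s^q$ has level at most $j$, if there is such a bit, and let $\bar y_s=0$ otherwise. By Lemma~\ref{L2} there is at most one such bit.

List the pairs $(s,t)$ with $t\in T_j$ and $t-n<s\le t$ for which $\bar y_s^t$ has level $j$. Order them by decreasing $s$, and for equal $s$ by increasing $t$. To the pair $(s,t)$ attach the word $\bar y_s^t$ and the factor $e(\bar y_s^t,\bar y_{t+1})$. The list does not depend on the table, and it has three properties.

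(a) {\it If $y_1^{N_j}=b$, then $\Pi_j(y)$ is the product of an initial segment of the list of factors.} This is clear for $y=\bar y$. Otherwise let $s_0\le0$ be the largest index at which $y$ and $\bar y$ differ. Then $y_{s_0}^q$ has level greater than $j$, and so has every $y_s^t$ with $s\le s_0$ and $t\in T_j$. Thus $\Pi_j(y)$ is the product over the listed pairs with $s>s_0$.

(b) {\it The listed words are distinct.} Indeed, two occurrences of a word of level $j$ cannot end at distance less than $2^j$.

(c) {\it If one listed word $\bar y_{s'}^{t'}$ is a proper prefix of another, $\bar y_s^t$, then it comes earlier.} This is clear if $s'\ge s$. If $s'<s$, the shorter word ends both at $t'$ and at $t''=t'+s-s'$, and $t'<t''<t$. Then $t''-t'<2^j$, which is impossible at level $j$.

Now condition on all entries of the table except those at the listed words, and reveal the listed entries in order. By (b), (c) and Step 1, the partial products of the factors form a positive supermartingale starting from 1. By (a) and Ville's maximal inequality \cite{Ville}, the conditional probability that $L_j(b)\ge z$ is at most $z^{-2}$ for $z>1$. Since $1+\int_1^\infty z^{-2}dz=2$, this proves (\ref{two}).

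\medskip\noindent
{\it Step 4: all levels together.} Apply Lemma~\ref{L1} to the functions $L_0,\dots,L_J$, with the numbering shifted by one. The law $Q_j'$ depends only on entries of level less than $j$. So (\ref{two}) gives $\EE S_j\le2$, whence $\EE\log S_j\le1$. By (\ref{xi}) and Lemma~\ref{L1}, for every table and every stationary series,
$$
E\log K_n\le10+\sum_{j=0}^J2^{1-j}\log S_j .
$$
The right side does not depend on the series, and its mean over the table is at most 14. By (\ref{MK}), $\EE\Psi_n\le30$. \hfill$\Box$

\bigskip
We can now answer Question 1. An {\it opponent} picks $x_0$, and then picks each $x_{n+1}$ as a Borel function of $(x_0^n,u_0^{n-1})$, while the $u_n$ are independent and uniform. For a Borel set $B\subset\{0,1\}^{\infty}\times[0,1]^{\infty}$, let $\bar P(B)$ be the supremum over all opponents of the probability that $(x_0^\infty,u_0^\infty)\in B$. In applications, $B$ is the set on which a given randomized scheme misses its goal.

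\begin{theorem}\label{T2}
Let $B$ be a Borel set, and let the coins be given by (\ref{coins}).

\noindent(i) If $\bar P(B)<\delta<1$, then there is a table such that
$$
P\big((X_0^\infty,U_0^\infty)\in B\big)\le\frac{30}{\log(1/\delta)}
$$
for all stationary binary time series.

\noindent(ii) If $\bar P(B)=0$, then almost every table has the property that this probability is zero for all stationary binary time series.
\end{theorem}
\Proof We use the regularity theorem of Maitra, Purves and Sudderth \cite{MPS}. It says that in a Borel gambling problem on a Polish state space, the optimal probability of a Borel set $B$ of paths is the infimum of the optimal probabilities of $\{\tau<\infty\}$, over all Borel stopping times $\tau$ with $B\subset\{\tau<\infty\}$. Take as states the histories $(x_0^n,u_0^{n-1})$. In each state allow two gambles, which append $x_{n+1}=0$ or $x_{n+1}=1$ together with a uniform $u_n$. Applying the theorem to both initial states, we get in case (i) a stopping time $\tau$ with $B\subset\{\tau<\infty\}$ and $\bar P(\tau<\infty)<\delta$.

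Define functions of the history by $V_{N,N}=1_{\{\tau\le N\}}$ and, for $n<N$,
$$
V_{n,N}=\max_{x_{n+1}}\int_0^1V_{n+1,N}\,du_n .
$$
The maximizing bits define an opponent, so $V_{0,N}\le\bar P(\tau<\infty)$. As $N$ increases, $V_{n,N}$ increases to a limit $V_n\le1$. The limits satisfy the same recursion, $V_0<\delta$, and $V_n=1$ on $\{\tau\le n\}$. Hence $M_0=1$ and $M_n=V_n/\delta$ for $n\ge1$ define a test, and $\sup_nM_n\ge1/\delta$ on $B$. By Markov's inequality, for every table and every stationary series,
\begin{equation}\label{markov}
P\big((X_0^\infty,U_0^\infty)\in B\big)\le\frac{\Psi(F)}{\log(1/\delta)} .
\end{equation}
Now (i) follows from Theorem~\ref{T1}.

In case (ii), let $\Psi^{(i)}$ belong to the test just constructed for $\delta=2^{-i}$. By Theorem~\ref{T1} and Fatou's lemma, $\liminf_i\Psi^{(i)}(F)<\infty$ for almost every table. For such a table the bound $\Psi^{(i)}(F)/i$ in (\ref{markov}) tends to zero along a subsequence. \hfill$\Box$

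\bigskip
The order of the bound in (i) cannot be improved. Let $B$ be the event that $x_{m+1}\ne1_{\{u_m\le1/2\}}$ for all $m<n$, so that $\bar P(B)=2^{-n}$. For any table, some word $x_0^n$ makes $B$ occur. Repeating this word periodically, with a uniformly chosen phase, gives a stationary series under which $B$ has probability at least $1/(n+1)$.

It is also essential that the coins depend on the observations. Given a fixed sequence $u_0^\infty$, put $m_k=100^k$ and $c_k=1_{\{u_{m_k}\le1/2\}}$. Let the $X_n$ be independent with mean $\sum_{k\ge1}2c_k3^{-k}$. By Hoeffding's inequality, almost surely for all large $k$, the point of the Cantor set nearest to the average of $X_0^{m_k}$ has $k$th ternary digit $2c_k$. The event that this rule eventually predicts every $c_k$ has $\bar P$ equal to zero.

For an alphabet of $A$ letters the same proofs give the constant $10+20\log A$ in place of 30. The tables of this section are obtained by random choice, and we do not claim that they are computable.

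\section{Guessing the Output at All Time Instances}

A {\it guessing rule} is a function $g$ from words to $\{0,1\}$, with $g(X_0^m)$ serving as the guess of $X_{m+1}$. Given rules $g_1,g_2,\dots$ and guesses $\bar X_m$, let
$$
\Delta_{n,k}=\sum_{m=0}^{n-1}\Big(1_{\{\bar X_m\ne X_{m+1}\}}-1_{\{g_k(X_0^m)\ne X_{m+1}\}}\Big)
$$
be the number of mistakes made in excess of those of the $k$th rule.

\begin{theorem}\label{T3}
For any rules $g_1,g_2,\dots$ there are a deterministic guessing rule $\bar X_m=g(X_0^m)$ and a function $\Gamma\ge0$ of the sample path such that
$$
\Delta_{n,k}\le3\sqrt{n\big(\Gamma+2\ln(k+1)+2\ln(2+\log n)\big)}\qquad\text{for all }n,k\ge1,
$$
and $E\Gamma\le21$ for all stationary binary time series.
\end{theorem}
\Proof We start from a randomized scheme of the kind used by Koolen and van Erven \cite{KvE}. For $k,i\ge1$ put
$$
\gamma_n(k,i)=\frac{\exp(2^{-i}\Delta_{n,k}-4^{-i}n)}{k(k+1)\,i(i+1)},\qquad
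p_n=\frac{\sum_{k,i}2^{-i}\gamma_n(k,i)g_k(X_0^n)}{\sum_{k,i}2^{-i}\gamma_n(k,i)},
$$
and guess $\bar X_n=1_{\{U_n\le p_n\}}$. Let $M_n=\sum_{k,i}\gamma_n(k,i)$, which is finite and starts from 1.

If $X_{n+1}=a$, the integral of $\Delta_{n+1,k}-\Delta_{n,k}$ over $U_n$ equals $(1-2a)(p_n-g_k(X_0^n))$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the integral of $M_{n+1}$ is at most
$$
M_n+(1-2a)\sum_{k,i}2^{-i}\gamma_n(k,i)\big(p_n-g_k(X_0^n)\big)=M_n .
$$
So $M_n$ is a test. Run the scheme with the table of Theorem~\ref{T1} and put $\Gamma=\ln\sup_nM_n$. Then $E\Gamma\le30\ln2<21$.

Let $D=\Gamma+2\ln(k+1)+2\ln(2+\log n)$, and note that $D>1$. If $D\ge n$, then $\Delta_{n,k}\le n\le\sqrt{nD}$. Otherwise choose $i\ge1$ with $2^{i-1}<\sqrt{n/D}\le2^i$. Then $i+1\le2+\log n$, and $\gamma_n(k,i)\le e^\Gamma$ yields
$$
\Delta_{n,k}\le2^{-i}n+2^iD\le3\sqrt{nD}. \eqno\Box
$$

\bigskip
Thus the excess is almost surely $O(\sqrt{n\log\log n})$ for each $k$. No scheme, randomized or not, has a smaller order against both constant rules, by the law of the iterated logarithm for fair coin data. If the list contains all rules with finite memory, then for ergodic series the frequency of mistakes tends to the Bayes error, by the ergodic and martingale convergence theorems and the lower bound of \cite{Algoet}.

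\section{Coin Tosses at Stopping Times}

In this section tables take values in $\{0,1\}$. A {\it stopping rule} is a set $\mathcal T$ of words. Let $\lambda_1<\lambda_2<\cdots$ be the times $n$ at which $X_0^n\in\mathcal T$, and put
$$
Z_k=F(X_0^{\lambda_k}).
$$
We write $\phi(w)$ for the string of bits released while the word $w$ is read, and $\kappa(w)$ for its length. Note that $\kappa$ does not depend on $F$. Let $\beta$ be the law of fair coin tossing on $\{0,1\}^\infty$.

Define the recurrence time
$$
R(m)=\min\{t>0:X_t^{t+m}=X_0^m\}.
$$
For a stationary and ergodic series with entropy $H$, the theorem of Ornstein and Weiss \cite{OW} (see \cite[Section II.5]{Shields} for this form) states that
\begin{equation}\label{OW}
\frac1m\log R(m)\to H\quad\text{almost surely.}
\end{equation}

\begin{theorem}\label{T4}
For every stopping rule $\mathcal T$ there is a table, computable if $\mathcal T$ is, with the following property. Let $\{X_n\}$ be any stationary and ergodic binary time series, with entropy $H$, such that almost surely all $\lambda_k$ are finite and $\limsup_kk/\lambda_k<H$. Then the law of $Z_1^\infty$ is absolutely continuous with respect to $\beta$.
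\end{theorem}
\Proof Let $(\rho_i,r_i)$, $i\ge1$, be a computable list of pairs of rationals with $0<\rho_i<r_i<1$, in which every such pair appears infinitely often.

\medskip\noindent
{\it Step 1: the functions $L_n$.} Fix $i$ and write $\rho=\rho_i$, $r=r_i$. For $n\ge i$, let $D_n$ be the least power of two that is at least $\max(n,2^{rn})$, and put $N_n=3D_n$. Each $N_n$ divides the next. Let
$$
G_n=\{R(m)>D_m\text{ and }\kappa(X_0^m)\le\rho m\text{ for all }i\le m\le n\}.
$$
These events decrease, and $G_n$ is determined by $X_0^{2D_n}$.

For $b\in\{0,1\}^{N_n}$, let $I_n(b)$ be the set of $t\in\{1,\dots,D_n\}$ such that $b_t^{t+n}\in\mathcal T$ and $G_n$ holds for $b_t^{t+2D_n}$. The words $b_t^{t+n}$, $t\in I_n(b)$, are distinct, by the condition on $R(n)$. Call $c_t=\phi(b_t^{t+n-1})$ the {\it context} of $t\in I_n(b)$. Its length is at most $\rho n-1$, so there are fewer than $2^{\rho n}$ possible contexts. Define
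$$
L_n(b)=\max_q\prod_{t\in I_n(b)}2\,q\big(F(b_t^{t+n})\,\big|\,c_t\big),
$$
where $q(\cdot|c)$ ranges over all assignments of a distribution on $\{0,1\}$ to each context $c$. The maximum is attained at the empirical frequencies. So $L_n(b)$ is rational and at least 1, and it depends only on the entries at words of length at most $n+1$.

Suppose that the entries at words of length at most $n$ are fixed, and those at words of length $n+1$ are independent fair bits. Let $n_c$ be the number of $t\in I_n(b)$ with context $c$. The mean of $L_n(b)$ is then a product of Shtarkov sums \cite{Shtarkov}:
\begin{equation}\label{types}
\prod_c\ \sum_{l=0}^{n_c}\ \max_{0\le\theta\le1}\binom{n_c}{l}\theta^l(1-\theta)^{n_c-l}
\le A_n:=(D_n+1)^{\lceil2^{\rho n}\rceil}.
\end{equation}

\medskip\noindent
{\it Step 2: the table.} Let $S_n$, $n\ge i$, be the normalizers (\ref{tilt}) for the sequence $L_i,L_{i+1},\dots$. We now show the dependence on $i$ by a superscript. Set $F=0$ on words of length 1. Suppose that $F$ is defined on words of length at most $n$. This determines the laws $Q_n'$ for all $i\le n$. By (\ref{types}), each $S_n^{(i)}$ has mean at most $A_n^{(i)}$ if the entries at length $n+1$ are fair bits. Hence some choice of these entries satisfies
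$$
\sum_{i=1}^nS_n^{(i)}/A_n^{(i)}\le n .
$$
Take the lexicographically first one. This is a finite search with rational arithmetic.

For each $i$ we now have $\log S_n\le\log n+\lceil2^{\rho n}\rceil\log(D_n+1)$. Since $\rho<r$, the series $\sum_nN_n^{-1}\log S_n$ converges. By Lemma~\ref{L1} there are finite constants $C_i$ such that, for every stationary series,
\begin{equation}\label{budget}
\sum_{n\ge i}\frac{E\log L_n(X_1^{N_n})}{N_n}\le C_i .
\end{equation}

\medskip\noindent
{\it Step 3: absolute continuity.} Let the series be as in the theorem, and suppose that $\beta(B)=0$ while $P(Z_1^\infty\in B)>0$. Following Ville \cite{Ville}, choose open sets $O_l\supset B$ with $\beta(O_l)\le2^{-l}$, and for a finite string $z$ put
$$
d(z)=1+\sum_{l\ge1}\beta(O_l\,|\,\text{the sequence begins with }z).
$$
Then $1\le d(z)<\infty$ and $d(z)=(d(z0)+d(z1))/2$. Moreover $d$ tends to infinity along every sequence in $B$.

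Almost surely there are rationals $\rho<r$ with $\limsup_n\kappa(X_0^n)/n<\rho$ and $r<H$. By (\ref{OW}), almost every sample path therefore lies in $\bigcap_{n\ge i}G_n^{(i)}$ for some $i$. Fix an $i$ for which
$$
G=\{Z_1^\infty\in B\}\cap\bigcap_{n\ge i}G_n
$$
has positive probability.

Put $d_n=d(\phi(X_0^n))$, and use $q(a|c)=d(ca)/(2d(c))$ as a candidate in the definition of $L_n$. By stationarity, and because $d_n=d_{n-1}$ when $X_0^n\notin\mathcal T$,
$$
E\log L_n(X_1^{N_n})\ge D_n\,E\Big(1_{G_n}\log\frac{d_n}{d_{n-1}}\Big).
$$
Together with (\ref{budget}) this gives, for every $N\ge i$,
$$
E\sum_{n=i}^N1_{G_n}\log\frac{d_n}{d_{n-1}}\le3C_i .
$$
The events $G_n$ decrease, so the sum telescopes to $\log(d_\sigma/d_{i-1})$, where $\sigma$ is the last $n\le N$ for which $G_n$ holds, and $\sigma=i-1$ if there is none. Since $d_\sigma\ge1$ and $d_{i-1}$ takes finitely many values, the sum is bounded below uniformly in $N$. On $G$ it tends to infinity. This contradicts Fatou's lemma. \hfill$\Box$

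\begin{corollary}\label{C1}
For every rational $0<\epsilon<1$ there are a computable stopping rule and a computable table such that, for every stationary and ergodic binary time series with entropy $H>0$,

\noindent(i) $k/\lambda_k\to(1-\epsilon)H$ almost surely;

\noindent(ii) the law of $Z_1^\infty$ is absolutely continuous with respect to $\beta$;

\noindent(iii) the law of $Z_k^\infty$ tends to $\beta$ in total variation as $k\to\infty$;

\noindent(iv) $\sum_k\big(P(Z_{k+1}=1|Z_1^k)-\frac12\big)^2<\infty$ almost surely.
\end{corollary}
\Proof At time $n$, let $m$ be the largest integer with $m+R(m)\le n$, and put $H_n=\min\{1,\lfloor\log R(m)\rfloor/(m+1)\}$. Put $H_n=0$ if there is no such $m$. Then $H_n$ is computable from $X_0^n$, and $H_n\to H$ almost surely by (\ref{OW}). Stop whenever the integer part of $(1-\epsilon)(H_0+\dots+H_n)$ increases. This gives (i), and Theorem~\ref{T4} gives (ii).

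Let $f$ be the density in (ii). The law of $Z_k^\infty$ has density $E_\beta(f|z_k^\infty)$. This tends to 1 in $L^1(\beta)$ by the reverse martingale theorem and Kolmogorov's zero-one law, which proves (iii).

The martingale $f_k=E_\beta(f|z_1^k)$ is bounded in $L^1(\beta)$. By Austin's theorem \cite{Austin}, such a martingale satisfies $\sum_k(f_{k+1}-f_k)^2<\infty$ almost everywhere. Along $Z_1^\infty$ the limit of $f_k$ is almost surely positive, and
$$
|f_{k+1}/f_k-1|=2\,\big|P(Z_{k+1}=1|Z_1^k)-\tfrac12\big| .
$$
This proves (iv). \hfill$\Box$

\bigskip
By (iv), the Bayes rule for guessing $Z_{k+1}$ from $Z_1^k$ is asymptotically no better than a blind guess, although it knows both the table and the distribution of the series. This answers Question 2. The search that produces the table is far too slow for practical use.

\section{How Slowly the Stopping Times Can Grow}

Write $\nu(z)$ for the probability that the output begins with the string $z$. If (\ref{half}) holds, then
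\begin{equation}\label{nu}
-\log\nu(Z_1^k)=k+o(k)\quad\text{almost surely.}
\end{equation}
The probability of the observed word $X_0^{\lambda_k}$ is at most $\nu(Z_1^k)$. So the Shannon--McMillan--Breiman theorem gives $\limsup_kk/\lambda_k\le H$. The next result says that the remaining $\epsilon$ in Corollary~\ref{C1} cannot be removed.

\begin{theorem}\label{T5}
There are no stopping rule and table such that (\ref{half}) and $k/\lambda_k\to H$ both hold almost surely for all stationary and ergodic binary time series with entropy $H>0$.
\end{theorem}
\Proof Suppose that such a scheme exists. As in the counterexamples of \cite{Bailey,Ryabko}, we shall alter a series again and again, too late for the scheme to notice.

For a set $W$ of at least two words of a common length $\ell_0$, let $P_W$ be the law obtained by concatenating independent uniform words from $W$ and choosing the phase uniformly. It is stationary and ergodic, with entropy $h(W)=\ell_0^{-1}\log|W|$. Call an event {\it finite} if it depends on finitely many of $X_0,X_1,\dots$. For a law $P$ under which all $\lambda_k$ are almost surely finite, let
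$$
B_i(P)=\big\{\tfrac13\le P(Z_{k+1}=1|Z_1^k)\le\tfrac23\text{ for all }k\ge i\big\}.
$$

\medskip\noindent
{\it Claim. Let $C$ be a finite event with $P_W(C)>1/2$, let $0<\delta<h(W)$, and let $i\ge1$. Then there are a set $W'$ with $h(W')\ge h(W)-\delta$ and a finite event $A$ such that $P_{W'}(C\cap A)>1/2$, and $P(A\cap B_i(P))\le1/i$ for every law $P$ as above.}

\medskip
Put $h=h(W)$ and $\eta=\delta/20$. Let $\ell$ be a large multiple of $\ell_0$, and let $V$ be the set of all concatenations of $\ell/\ell_0$ words from $W$. Then $|V|=2^{h\ell}$ and $P_V=P_W$. We generate this law from independent uniform choices of $s\in\{1,\dots,\ell\}$ and $v,v',\ldots\in V$. The word $y=X_0^{s-1}$ consists of the last $s$ bits of $v$, and $X_s^{s+\ell-1}=v'$.

Let $Y_s$ be the set of suffixes of length $s$ of words in $V$. For $y'\in Y_s$ and $v''\in V$,
\begin{equation}\label{mass}
\begin{aligned}
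P_W(X_0^{s-1}=y')&\ge\ell^{-1}2^{-h(s+\ell_0)},\\
P_W(X_0^{s+\ell-1}=y'v'')&\ge\ell^{-1}2^{-h(s+\ell+\ell_0)},
\end{aligned}
\end{equation}
where $s$ is regarded as a fixed number. Define integers $k_0\le k_1\le k_2$, depending on $s$, by
$$
k_0=\max\{0,\lfloor hs-\eta\ell\rfloor\},\quad
k_1=\lfloor h(s+\ell)-10\eta\ell\rfloor,\quad
k_2=\lfloor h(s+\ell)-\eta\ell\rfloor .
$$
Under $P_W$ we have (\ref{nu}) and $\kappa(X_0^{n-1})=hn+o(n)$ almost surely. Hence, with probability tending to 1 as $\ell\to\infty$,
\begin{equation}\label{good}
\kappa(y)\ge k_0,\qquad\kappa(yv')\ge k_2,\qquad \nu(Z_1^{k})\le2^{-k+\eta\ell}\ \text{ for }k=k_0,k_1 .
\end{equation}
Here $\nu$ is the output law under $P_W$. The event (\ref{good}) is determined by $(s,v,v')$, and so is $C$ when $\ell$ is large. On the event (\ref{good}), for large $\ell$, the bounds (\ref{mass}) give two counts.

(a) At most $2^{3\eta\ell}$ words $y'\in Y_s$ are such that $\phi(y')$ begins with $Z_1^{k_0}$.

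(b) At most $2^{12\eta\ell}$ pairs $(y',v'')\in Y_s\times V$ are such that $\phi(y'v'')$ begins with $Z_1^{k_1}$.

Now choose $W'$ uniformly among the subsets of $V$ of size $\lceil2^{(h-\delta)\ell}\rceil$, and then generate a series with law $P_{W'}$ in the same way. In this joint experiment the law of $(s,v,v')$ is within total variation distance $1/|W'|$ of its former law, since in both cases $(v,v')$ is uniform given $v=v'$ and given $v\ne v'$. Given $(s,v,v')$, any other word of $V$ lies in $W'$ with probability at most $|W'|/|V|\le2^{1-20\eta\ell}$. So with probability tending to 1, (\ref{good}) holds and no pair in (b) has $v''\in W'\setminus\{v,v'\}$.

For $1\le s\le\ell$ and a string $z$ of length $k_1$, let $\Lambda(s,z)$ be the set of words $y'v''$ with $y'\in Y_s$ and $v''\in W'$ such that $\kappa(y')\ge k_0$, $\kappa(y'v'')\ge k_2$, and $\phi(y'v'')$ begins with $z$. Let $A$ be the finite event that
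$$
X_0^{s+\ell-1}\in\Lambda(s,z)\quad\text{and}\quad|\Lambda(s,z)|\le2^{3\eta\ell+1}\quad\text{for some }s,z .
$$
On the likely event found above, $A$ occurs with the actual $s$ and $z=Z_1^{k_1}$. Indeed, the list contains $yv'$, and each of its members has $v''\in\{v,v'\}$ and has $y'$ among the words counted in (a). Thus the mean of $P_{W'}(C\cap A)$ over $W'$ is at least $P_W(C)-o(1)$. For large $\ell$, some $W'$ therefore has $P_{W'}(C\cap A)>1/2$.

Finally, let $P$ be any law as in the claim. For large $\ell$ we have $k_1\ge i$ for all $s$. If $A\cap B_i(P)$ occurs with a given $(s,z)$, then $Z_1^{k_2}$ is one of at most $2^{3\eta\ell+1}$ extensions of $z$, and this extension has probability at most $P(Z_1^{k_1}=z)(2/3)^{k_2-k_1}$. Sum over $z$ and $s$, and use $(2/3)^9<2^{-5}$, to get
$$
P(A\cap B_i(P))\le\ell\,2^{3\eta\ell+1}(2/3)^{9\eta\ell-1}\le3\ell\,2^{-2\eta\ell}.
$$
This is at most $1/i$ for large $\ell$, and the claim follows.

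\medskip
Start with $W_0=\{0,1\}$ and let $C_0$ be the sure event. For $i=1,2,\dots$, apply the claim to $W_{i-1}$ and $C_{i-1}$ with $\delta=2^{-i-2}$. Call the results $W_i$ and $A_i$, and put $C_i=C_{i-1}\cap A_i$. Then $h(W_i)\ge3/4$ for all $i$, and $P_{W_j}(C_i)>1/2$ for $j\ge i$.

Let $P_\infty$ be a weak limit point of the laws $P_{W_j}$. It is stationary. Since the $C_i$ are finite events, $C_\infty=\bigcap_iC_i$ has $P_\infty(C_\infty)\ge1/2$. Entropy is upper semicontinuous, so $P_\infty$ has entropy at least $3/4$. This entropy is the average of the entropies of the ergodic components, each of which is at most 1. Hence the components with positive entropy have total weight at least $3/4$, and one of them, say $P$, has $P(C_\infty)>0$.

By assumption (\ref{half}) holds for $P$, so $P(B_i(P))\to1$. But then
$$
P(C_\infty)=\lim_{i\to\infty}P(C_\infty\cap B_i(P))\le\limsup_{i\to\infty}P(A_i\cap B_i(P))=0,
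$$
a contradiction. \hfill$\Box$

\bigskip
The proof uses only that $\phi(w)$ is a prefix of $\phi(w')$ whenever $w$ is a prefix of $w'$. It therefore also covers schemes that release several bits at a time. In particular, no sequential compression code whose output length is almost surely $Hn+o(n)$ for all stationary and ergodic series can have an output that satisfies (\ref{half}) for all such series with $H>0$.

\end{document}
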